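# Worst-Case Sample Bounds for Blind Signal Separation of Rational Functions With Distinct Poles

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rational sources without common poles can be separated blindly from $2L$ noise-free samples, where $L$ is the sum of their degrees, provided that no two mixing vectors are proportional. We determine how far this number can be lowered while the guarantee remains valid for all such sources. For $R$ sources of degree $d$ and a mixing matrix of rank $K\ge2$, at least $L+d\lceil (R-1)/(K-1)\rceil+1$ samples are needed, whatever the matrix and the sample points. An explicit sparse matrix attains this bound. For a generic complex mixing matrix, the required number is $(1+2/K)L+O(d)$. Generic mixing is therefore suboptimal when $K\ge3$ and $R$ is large. Over the complex numbers, the same leading constants hold for unequal degrees that are small compared with $L$, if only the total degree is known. The upper bounds are achieved by computing a null vector of stacked rectangular Löwner matrices.**

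***Index Terms*—Blind signal separation, Khatri–Rao product, Löwner matrix, rational functions, sample complexity, uniqueness.**

## I. Introduction

Blind signal separation recovers source signals from linear mixtures with unknown coefficients. Deterministic methods do so by assuming a source model, such as exponential polynomials [1] or rational functions [2]. For the latter, Debals, Van Barel and De Lathauwer showed that $2L$ samples suffice, where $L$ is the total degree [2, Theorem 4]. They require only that different sources have different poles and non-proportional mixing vectors. The guarantee thus covers *all* such sources and all sample points.

Later work lowers the number of samples considerably for *generic* data. Generic rational sources with a mixing matrix of full column rank are treated in [3]. For generic data, about $(1+1/K)L$ samples determine $K$ rational functions with a common denominator of degree $L$ [4]. Block term decompositions with generic unstructured factors are treated in [5, Theorem 2.17]. These results allow exceptional sources. Deterministic conditions are also given in [5]. For $R\ge K$ sources of degree $d$ in $K$ channels, the dimension bounds derived from them in [5, Theorem 2.12] correspond to $2L-(K-1)d+1$ samples. This is still close to $2L$ when $R\gg K$.

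This paper keeps the guarantee for all sources and asks how it depends on the mixing matrix. For equal degrees, the number of samples is, up to $O(d)$,

$$
\frac{K}{K-1}\,L,\qquad \Big(1+\frac2K\Big)L,\qquad 2L-Kd
$$

for the best, a generic complex, and the worst mixing matrix, respectively. The first and third values are found exactly. The second is found to within $(1+1/K)d$ samples, and exactly for $d=1$. To our knowledge, the first two thresholds are new. For the third, we show that the count from [5] is attained.

The reduction to a decay index in Section III-A and the perturbation in Lemma 4 are versions of classical arguments on partial realization and minimal interpolation [6], [7]. The new task is to find the largest index over all pole locations. For generic mixing, we move one mixing vector while fixing the others. This idea comes from work on curves through general points of a surface [8], [9]; see [10] for rational plane curves.

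Section II states the problem and the results. Section III proves the upper bounds, and Section IV constructs ambiguous mixtures. Section V gives a consequence for Khatri–Rao products and some examples.

### A. Notation and Basic Facts

The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and $\mathbf e_k$ is the $k$th unit vector. The degree of a scalar rational function is its number of poles in $\mathbb C\cup\{\infty\}$, counted with multiplicity. For a set $T$ of $N$ sample points we write $\omega(t)=\prod_{\tau\in T}(t-\tau)$.

The *decay order* of a nonzero rational vector function $\mathbf y$ is the largest $\nu$ with $\mathbf y(t)=O(t^{-\nu})$ as $t\to\infty$. It is unchanged by a translation of $t$. A nonzero scalar rational function of decay order $\nu$ has at least $\nu$ poles. Expansion at infinity gives

$$
\sum_i\frac{\mathbf v_i}{t-p_i}=O(t^{-J-1})\iff \sum_i p_i^{\,j}\mathbf v_i=\mathbf 0\quad(0\le j<J). \tag{1}
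$$

### B. Generic Matrices

A property holds for *generic* $\mathbf M\in\mathbb K^{K\times R}$ if it holds outside the zero set of a nonzero polynomial. We use two known results.

**Lemma 1.** *Let $Z\subset\mathbb C^{K\times R}\times\mathbb C^n$ be defined by polynomial equations and inequations. For generic $\mathbf M$, the following holds. For every $(\mathbf M,\xi)\in Z$ and every $\dot{\mathbf M}\in\mathbb C^{K\times R}$, there is a holomorphic curve $(\mathbf M+\varepsilon\dot{\mathbf M},\xi(\varepsilon))$ in $Z$, defined for small $\varepsilon$, with $\xi(0)=\xi$.*

*Proof.* Write $Z$ as a finite union of smooth locally closed varieties. By generic smoothness [11, Corollary III.10.7], the projection of each to $\mathbb C^{K\times R}$ is a submersion at all points above a generic $\mathbf M$. Apply the implicit function theorem. □

**Theorem 1** ([12]; genus zero in [13, Theorem 1.2])**.** *Let $K\ge2$, $e\ge K-1$ and $(K-2)R\le Ke+K-4$. For generic $\mathbf M\in\mathbb C^{K\times R}$, there are a vector polynomial $\boldsymbol\varphi$ of degree at most $e$, distinct $z_r$ and nonzero $\lambda_r$ such that $\mathbf m_r=\lambda_r\boldsymbol\varphi(z_r)$ for all $r$.*

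Geometrically, a rational curve of degree $e$ passes through $R$ general points of $\mathbb P^{K-1}$. For $K=2$, take $\boldsymbol\varphi(z)=(1,z)^{\mathrm T}$.

## II. Sample Thresholds for Blind Signal Separation

### A. The Separation Problem

Throughout, $2\le K\le R$. A matrix $\mathbf M\in\mathbb K^{K\times R}$ is *admissible* if it has rank $K$ and nonzero, pairwise non-proportional columns. Full row rank can always be arranged by discarding redundant channels.

**Definition 1.** A *mixture* is a sum

$$
\mathbf x(t)=\sum_r\mathbf m_r s_r(t)
$$

over $\mathbb K$, with nonconstant rational $s_r$ and nonzero, pairwise non-proportional $\mathbf m_r$. It is *regular* if its matrix is admissible and no two sources share a pole, including $\infty$. Two mixtures are *equivalent* if their terms agree up to order and additive constant vectors.

Regular mixtures are those of [2, Theorem 4]. Multiple poles are allowed, and one source may have a polynomial term. Additive constants cannot be identified when $R>K$.

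Fix degrees $L_1,\dots,L_R\ge1$, and put $L=\sum_rL_r$ and $d=\max_rL_r$. Sample points are distinct elements of $\mathbb K$ at which all sources are finite.

**Definition 2.** The threshold $N_{\rm tot}(\mathbf M)$ is the least $N$ with the following property. Whenever a regular mixture with matrix $\mathbf M$ and degrees $L_r$ agrees at $N$ sample points with a mixture of total degree at most $L$, the two are equivalent. The threshold $N_{\rm deg}(\mathbf M)$ is defined likewise, except that the second mixture must also be regular, with $R$ sources of degrees $L_r$.

Thus $N_{\rm deg}$ applies when all degrees are known, and $N_{\rm tot}$ when only $L$ is known. Clearly $N_{\rm deg}\le N_{\rm tot}$.

### B. Main Results

Split $\{2,\dots,R\}$ into nonempty groups $G_2,\dots,G_K$. The corresponding *star matrix* is the admissible matrix with columns

$$
\mathbf m_1=\mathbf e_1,\qquad \mathbf m_r=r\,\mathbf e_1+\mathbf e_k\quad(r\in G_k). \tag{2}
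$$

A *Vandermonde matrix* has columns $(1,z_r,\dots,z_r^{K-1})^{\mathrm T}$ with distinct $z_r$.

**Theorem 2.** *Let all sources have degree $d$, and let $N^*$ denote either $N_{\rm deg}$ or $N_{\rm tot}$.*

*(a) For every admissible $\mathbf M\in\mathbb K^{K\times R}$,*

$$
L+d\Big\lceil\frac{R-1}{K-1}\Big\rceil+1\;\le\;N^*(\mathbf M)\;\le\;L+d(R-K+1)+1. \tag{3}
$$

*Star matrices whose group sizes differ by at most one attain the lower bound. Vandermonde matrices attain the upper bound.*

*(b) For $R>K$, $\mathbb K=\mathbb C$ and generic $\mathbf M$,*

$$
L+d+d\Big\lfloor\frac{2(R-2)}{K}\Big\rfloor+1\;\le\;N^*(\mathbf M)\;\le\;L+d+\Big\lfloor\frac{2(L-d-1)}{K}\Big\rfloor+1. \tag{4}
$$

*For $\mathbb K=\mathbb R$, the upper bound holds for generic $\mathbf M$ and the lower bound on a nonempty open set of matrices.*

*Below each lower bound, an ambiguous mixture exists for every choice of the sample points.*

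If $\rho$ is the remainder of $2(R-2)$ modulo $K$, the bounds in (4) differ by

$$
\Big\lfloor\frac{d(\rho+2)-2}{K}\Big\rfloor<\Big(1+\frac1K\Big)d.
$$

They coincide for $d=1$, and also when $\rho=0$ and $K\ge2d-1$.

**Theorem 3.** *Let $\mathbb K=\mathbb C$, and let the degrees be arbitrary.*

*(a) Every admissible $\mathbf M$ satisfies $N_{\rm tot}(\mathbf M)\ge L+\frac{L-d}{K-1}+1$. A suitable star matrix, with its columns reordered, exceeds this bound by at most $d$.*

*(b) For generic $\mathbf M$,*

$$
\Big(1+\frac2K\Big)L-5\sqrt{Ld}\;\le\;N_{\rm tot}(\mathbf M)\;\le\;L+d+\Big\lfloor\frac{2(L-d-1)}{K}\Big\rfloor+1.
$$

In both theorems, the exceptional set of matrices depends only on $K$ and the degrees. One generic matrix serves for all poles, numerators and sample points simultaneously.

## III. Uniqueness

### A. Reduction to a Decay Index

**Definition 3.** The *decay index* $\nu(\mathbf M)$ is the largest decay order of a nonzero function

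$$
\mathbf y=\sum_{r=1}^R\mathbf m_r\frac{a_r}{q_r},\qquad \deg a_r<\deg q_r=L_r, \tag{5}
$$

where $a_r,q_r$ are complex polynomials and the $q_r$ are pairwise coprime.

We have $d\le\nu(\mathbf M)\le L$. In system-theoretic terms, $\nu(\mathbf M)$ is the largest observability index over all pole locations.

**Theorem 4.** *Let $\mathbf x$ be a regular mixture with matrix $\mathbf M$ and degrees $L_r$, and let $N\ge L+\nu(\mathbf M)+1$. If $\tilde q$ and $\tilde{\mathbf p}$ are polynomials of degree at most $L$ and $\tilde q\mathbf x-\tilde{\mathbf p}$ vanishes on $T$, then $\tilde q\mathbf x=\tilde{\mathbf p}$. Consequently,*

$$
N_{\rm tot}(\mathbf M)\le L+\nu(\mathbf M)+1 .
$$

*Proof.* We may assume that the sources are bounded at infinity. Otherwise, substitute $t=t_0+1/t'$, where $t_0$ is neither a pole nor a sample point, and multiply $\tilde q$ and $\tilde{\mathbf p}$ by $(t')^L$. The denominators $q_r$ of the sources are then pairwise coprime of degrees $L_r$.

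The function $\mathbf y=(\tilde q\mathbf x-\tilde{\mathbf p})/\omega$ is $O(t^{L-N})$ and has no poles on $T$. Its principal parts at the roots of $q_r$ are those of $\mathbf m_r\tilde q s_r/\omega$. Hence it has the form (5). Since $N-L>\nu(\mathbf M)$, it is zero.

A mixture $\sum_k\tilde{\mathbf m}_k\tilde s_k$ of total degree at most $L$ can be written as $\tilde{\mathbf p}/\tilde q$ with both degrees at most $L$. If it agrees with $\mathbf x$ on $T$, it therefore equals $\mathbf x$ as a function.

At a pole of $\mathbf x$ of order $\mu$, some $\tilde s_k$ has a pole of order at least $\mu$. These orders add up to $L$. So every pole of $\mathbf x$ belongs to exactly one $\tilde s_k$, and the $\tilde s_k$ have no other poles. If $\tilde s_k$ and $s_r$ share a pole, then $\tilde{\mathbf m}_k\tilde s_k$ and $\mathbf m_rs_r$ have the same principal part there, so $\tilde{\mathbf m}_k$ is proportional to $\mathbf m_r$. As neither mixture has proportional columns, this matches the terms bijectively. Matched terms differ by a function without poles, which is constant. □

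### B. Recovery From Rectangular Löwner Matrices

Under the hypothesis of Theorem 4, split $T$ into $u_1,\dots,u_{N-L-1}$ and $v_1,\dots,v_{L+1}$. Stack the Löwner matrices of the channels, so that the $(i,j)$ block is the vector

$$
\frac{\mathbf x(u_i)-\mathbf x(v_j)}{u_i-v_j}.
$$

For $\mathbf w\in\mathbb K^{L+1}$, use the barycentric formulas [14]

$$
\tilde q(t)=\sum_jw_j\prod_{l\ne j}(t-v_l),\qquad
\tilde{\mathbf p}(t)=\sum_jw_j\mathbf x(v_j)\prod_{l\ne j}(t-v_l).
$$

Then $\tilde q\mathbf x-\tilde{\mathbf p}$ vanishes at every $v_j$. It vanishes at every $u_i$ exactly when $\mathbf w$ is a null vector of the stacked matrix.

The map $\mathbf w\mapsto\tilde q$ is a bijection onto the polynomials of degree at most $L$. If $\tilde q$ is the common denominator of $\mathbf x$, the polynomials $\tilde q\mathbf x$ and $\tilde{\mathbf p}$ agree at $L+1$ points and are equal. So a nonzero null vector exists. By Theorem 4, any such vector gives $\mathbf x=\tilde{\mathbf p}/\tilde q$. Grouping the principal parts by direction yields the mixing vectors and the sources.

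### C. Case of Arbitrary and Star Mixing Matrices

**Lemma 2.** *Every admissible $\mathbf M$ satisfies $\nu(\mathbf M)\le d(R-K+1)$. The star matrix (2) satisfies*

$$
\nu(\mathbf M)\le\max\Big(L_1,\ \max_k\sum_{r\in G_k}L_r\Big).
$$

*Proof.* Express a nonzero $\mathbf y$ of the form (5) in a basis consisting of $K$ columns of $\mathbf M$. Each coordinate involves at most $R-K+1$ sources, and some coordinate is nonzero. Counting its poles gives the first bound.

For (2), coordinate $k\ge2$ of $\mathbf y$ is $\sum_{r\in G_k}a_r/q_r$. If one of these is nonzero, count its poles. Otherwise $a_r=0$ for all $r\ge2$ by coprimality, and $\mathbf y=\mathbf e_1a_1/q_1$. □

### D. Case of Generic Mixing Matrices

A function (5) has $2L$ parameters, and each further order of decay imposes $K$ equations. This suggests $\nu\approx2L/K$. The count is not a proof, because the equations can become dependent at special poles. The next argument covers all poles.

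**Theorem 5.** *For generic $\mathbf M\in\mathbb K^{K\times R}$,*

$$
K\,\nu(\mathbf M)+2\le2L+(K-2)d. \tag{6}
$$

*Proof.* Fix integers $0\le\ell_r\le L_r$ and $1\le\nu\le L$. Consider all complex tuples $(\mathbf M,(a_r,b_r)_r)$ with $b_r$ monic of degree $\ell_r$, $\deg a_r<\ell_r$, and

$$
\sum_r\mathbf m_r\frac{a_r}{b_r}=O(t^{-\nu}).
$$

The expansion coefficients of $a_r/b_r$ at infinity are polynomials in the coefficients of $a_r$ and $b_r$. So these tuples form an algebraic set. Take $\mathbf M$ admissible and such that Lemma 1 holds for each of these finitely many sets.

Let $\mathbf y=\sum_r\mathbf m_ry_r$ be of the form (5), with decay order $\nu=\nu(\mathbf M)$. Write $y_r=a_r/b_r$ in lowest terms, with $b_r$ monic of degree $\ell_r$. If only one $y_r$ is nonzero, then $\nu\le d$, and (6) follows from $L\ge d+1$. Otherwise, renumber so that $y_1,y_2\ne0$, and choose coordinates in which $\mathbf m_1=\mathbf e_1$.

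*Step 1: Moving one column.* Let $p$ be a root of $b_1$ of multiplicity $\mu$. Write $\mathbf y=(\alpha;\mathbf w)$, where $\alpha$ is the first entry. Then $\alpha$ has a pole of order $\mu$ at $p$, and $\mathbf w$ is holomorphic there. Moreover $\mathbf w\not\equiv\mathbf 0$, because it has poles at the roots of $b_2$. Let $\mathbf w_0$ be its first nonzero Taylor coefficient at $p$. Complete it to a basis $\mathbf w_0,\dots,\mathbf w_{K-2}$ of $\mathbb C^{K-1}$.

For $1\le i\le K-2$, move $\mathbf m_1$ in the direction $(0;\mathbf w_i)$ and fix the other columns. Differentiation along the curve of Lemma 1 gives

$$
\mathbf g_i=(0;\mathbf w_i)\,y_1+\sum_r\mathbf m_r\eta_{ir}=O(t^{-\nu}),
$$

where each $b_r^2\eta_{ir}$ is a polynomial. With a prime denoting $\mathrm d/\mathrm dt$, define

$$
W=\det\,[\,\mathbf y,\ \mathbf y',\ \mathbf g_1,\dots,\mathbf g_{K-2}\,].
$$

*Step 2: Decay of $W$.* The second column may be replaced by $\mathbf y'+\nu\mathbf y/t=O(t^{-\nu-2})$. Hence $W=O(t^{-K\nu-2})$.

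*Step 3: Poles of $W$.* Consider a root of $b_r$ of multiplicity $m$, and use a basis whose first vector is $\mathbf m_r$. The first row of the matrix has poles of order at most $2m$.

If $r\ne1$, all other rows are holomorphic there, so $W$ has a pole of order at most $2m$. If $r=1$, the other rows have poles only in the last $K-2$ columns, of order at most $m$. Then $W$ has a pole of order at most $2m+(K-2)m$. There are no other poles, so their total number is at most

$$
2\sum_r\ell_r+(K-2)\ell_1\le2L+(K-2)d.
$$

*Step 4: $W$ is nonzero.* Put $\boldsymbol\gamma=\mathbf w/\alpha$. Its expansion at $p$ begins with $\kappa(t-p)^k\mathbf w_0$, where $k\ge1$ and $\kappa\ne0$. Subtract $\boldsymbol\gamma$ times the first row from the remaining rows. The first column becomes $(\alpha;\mathbf 0)$, and the lower part of the second becomes $\alpha\boldsymbol\gamma'$.

Let $\beta_i$ be the first entry of $\mathbf g_i$. The lower part of that column, divided by $y_1$, becomes

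$$
\mathbf w_i-\frac{\beta_i}{\alpha y_1}\,\mathbf w+o(1)\qquad(t\to p).
$$

The factor $\beta_i/(\alpha y_1)$ is holomorphic at $p$, since $\beta_i$ has a pole of order at most $2\mu$. Also, $\mathbf w(p)$ is a multiple of $\mathbf w_0$. The displayed vector therefore tends to $\mathbf w_i$ plus a multiple of $\mathbf w_0$. It follows that

$$
\lim_{t\to p}\frac{W}{\alpha^2y_1^{K-2}(t-p)^{k-1}}=k\kappa\det[\mathbf w_0,\dots,\mathbf w_{K-2}]\ne0.
$$

By Steps 2 and 4, $W$ has at least $K\nu+2$ poles. Step 3 now gives (6). □

## IV. Construction of Ambiguous Mixtures

We first construct rapidly decaying functions with one pole per source. We then turn them into ambiguous mixtures, for equal and for unequal degrees.

### A. One Pole per Source

A *pattern* for $\mathbf M$ is a function

$$
\mathbf y(z)=\sum_{r=1}^R\frac{c_r\mathbf m_r}{z-z_r},
$$

with distinct $z_r\in\mathbb K$ and with $c_r\in\mathbb K$, at least two of which are nonzero.

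**Lemma 3.** *An admissible $\mathbf M$ has a pattern of decay order at least $h$ in each of the following cases.*

*(a) $\mathbf M$ is arbitrary and $h=\lceil(R-1)/(K-1)\rceil$.*

*(b) $\mathbf M$ is a Vandermonde matrix and $h=R-K+1$.*

*(c) $R>K$ and $h=1+\lfloor2(R-2)/K\rfloor$, with $\mathbf M$ generic if $\mathbb K=\mathbb C$, or in a suitable nonempty open set if $\mathbb K=\mathbb R$. Here all $c_r$ can be taken nonzero.*

*Proof.* (a) Since no two columns are proportional, there are linear forms $f,g$ with $g(\mathbf m_r)\ne0$ such that the numbers $z_r=f(\mathbf m_r)/g(\mathbf m_r)$ are distinct and nonzero. The moments $\boldsymbol\mu_j=\sum_rc_rz_r^j\mathbf m_r$ satisfy

$$
g(\boldsymbol\mu_{j+1})=f(\boldsymbol\mu_j). \tag{7}
$$

So $\boldsymbol\mu_0=\dots=\boldsymbol\mu_{h-2}=\mathbf 0$ amounts to at most $(h-1)(K-1)+1<R$ linear equations in the $c_r$. A nonzero solution exists, and (1) gives the decay. If $h\ge2$, then $\boldsymbol\mu_0=\mathbf 0$ forces at least two nonzero coefficients. If $h=1$, take all $c_r=1$.

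(b) Take $\mathbf y=(1,z,\dots,z^{K-1})^{\mathrm T}/\prod_r(z-z_r)$.

(c) Put $e=R-h$. Then $(K-2)R\le Ke+K-4$. Also $e\ge K-1$, because

$$
K(R-K+1)-2(R-2)=(K-2)(R-K-1)+2>0.
$$

Theorem 1 provides the complex pattern $\boldsymbol\varphi(z)/\prod_r(z-z_r)$.

The polynomial map $(\boldsymbol\varphi,z_r,\lambda_r)\mapsto[\lambda_r\boldsymbol\varphi(z_r)]_r$ has real coefficients and dense complex image. Its differential is therefore surjective at a generic real point. This gives an open set of real matrices with real patterns. □

### B. Perturbation of the Poles

**Lemma 4.** *Let $p_1,\dots,p_n$ be distinct, let $\mathbf v_1,\dots,\mathbf v_n$ be nonzero, and put*

$$
\mathbf x=\mathbf v_0+\sum_{i=1}^n\frac{\mathbf v_i}{t-p_i},\qquad
\mathbf y=\sum_{i=1}^n\frac{c_i\mathbf v_i}{t-p_i},\qquad q=\prod_{i=1}^n(t-p_i).
$$

*Let $\pi$ be a polynomial with all $\pi(p_i)\ne0$. Define $b$ by $\deg b<n$ and $b(p_i)=c_i\pi(p_i)$. For small $\varepsilon$, the function*

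$$
\mathbf x_\varepsilon=\mathbf x-\frac{\varepsilon\,\pi\,\mathbf y}{q+\varepsilon b} \tag{8}
$$

*has exactly $n$ finite poles $p_i(\varepsilon)\to p_i$. They are simple, with residues $\mathbf v_i(\varepsilon)\to\mathbf v_i$. If $c_i\varepsilon\ne0$, then $p_i(\varepsilon)\ne p_i$ and $\mathbf v_i(\varepsilon)$ is proportional to $\mathbf y(p_i(\varepsilon))$.*

*Proof.* The residues of $b\mathbf x-\pi\mathbf y$ vanish. Hence

$$
(q+\varepsilon b)\mathbf x_\varepsilon=q\mathbf x+\varepsilon(b\mathbf x-\pi\mathbf y)
$$

is a polynomial. The first assertions follow from continuity of the simple roots of the monic polynomial $q+\varepsilon b$. If $c_i\varepsilon\ne0$, then $p_i$ is not such a root. So $\mathbf x$ and $\mathbf y$ are holomorphic at $p_i(\varepsilon)$, and the residue can be read from (8). □

### C. Case of Equal Degrees

**Theorem 6.** *Let the admissible matrix $\mathbf M$ have a pattern of decay order at least $h$. Let $T\subset\mathbb K$ be any set of $N\le d(R+h)$ points. Then there is a continuous family of regular mixtures, each with $R$ sources of degree $d$, that all agree on $T$. Their mixing matrices satisfy $\mathbf M(0)=\mathbf M$. For small $\varepsilon\ne0$, some column of $\mathbf M(\varepsilon)$ is proportional to no column of $\mathbf M$.*

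*Proof.* Translate the pattern $\mathbf y$ so that no $z_r$ is zero or the $d$th power of a sample point. Apply Lemma 4 with $\pi=1$ to $\mathbf u(z)=\sum_r\mathbf m_r/(z-z_r)$. For small $\varepsilon\in\mathbb K$, this gives

$$
\mathbf u_\varepsilon(z)=\sum_r\frac{\mathbf m_r(\varepsilon)}{z-z_r(\varepsilon)},\qquad
\mathbf u-\mathbf u_\varepsilon=O(z^{-R-h}).
$$

The matrix $\mathbf M(\varepsilon)$ is admissible. All quantities are real if $\mathbb K=\mathbb R$, since simple real roots stay real.

Let $\sigma_z(t)$ be the strictly proper part of $\omega(t)/(t^d-z)$. For $z$ near a $z_r$, it has degree exactly $d$ and no pole in $T$. Different values of $z$ give disjoint sets of poles. Thus

$$
\mathbf x_\varepsilon(t)=\sum_r\mathbf m_r(\varepsilon)\,\sigma_{z_r(\varepsilon)}(t)
$$

is a regular mixture with the required degrees.

The difference $\mathbf x_0-\mathbf x_\varepsilon$ is the strictly proper part of

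$$
\boldsymbol\Delta(t)=\omega(t)\big(\mathbf u(t^d)-\mathbf u_\varepsilon(t^d)\big)=O(t^{N-d(R+h)}).
$$

The function $\boldsymbol\Delta$ is bounded at infinity and vanishes on $T$. Hence $\mathbf x_\varepsilon-\boldsymbol\Delta(\infty)$ agrees with $\mathbf x_0$ on $T$. Since $\mathbf M(\varepsilon)$ has rank $K$, the constant can be absorbed into the sources, continuously in $\varepsilon$.

Finally, choose $r$ with $c_r\ne0$. The pattern has a second pole, whose residue is not proportional to $\mathbf m_r$. So $\mathbf y(z)$ is a multiple of $\mathbf m_r$ for only finitely many $z$. By Lemma 4, $\mathbf m_r(\varepsilon)$ is not proportional to $\mathbf m_r$ for small $\varepsilon\ne0$. By continuity, it is not proportional to another column either. □

The mixing matrix is thus not even locally identifiable. For real patterns and even $d$, one may translate all $z_r$ to the negative axis. The sources are then real and have no real poles.

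### D. General Case of Unequal Degrees

In this subsection $\mathbb K=\mathbb C$.

**Lemma 5.** *If $\mathbf M$ is admissible and a nonzero function (5) with simple poles has decay order $\nu$, then $N_{\rm tot}(\mathbf M)\ge L+\nu+1$.*

*Proof.* Call this function $\mathbf y$. Choose a regular mixture $\mathbf x$ with $L$ simple finite poles, such that source $r$ has among its poles those of the $r$th term of $\mathbf y$. Choose any $L+\nu$ sample points, and apply Lemma 4 with $\pi=\omega$.

For small $\varepsilon\ne0$, the difference $\mathbf x_\varepsilon-\mathbf x$ is nonzero, bounded at infinity and zero on $T$. In particular it is nonconstant. Group the $L$ partial fractions of $\mathbf x_\varepsilon$ by direction. Their residues span $\mathbb C^K$, so the constant term can be absorbed. The resulting mixture has total degree $L$ and is not equivalent to $\mathbf x$. □

**Lemma 6.** *There is a nonzero function (5) with simple poles whose decay order is at least*

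*(a) $(L-d)/(K-1)$, for every admissible $\mathbf M$;*

*(b) $2L/K-5\sqrt{Ld}$, for generic $\mathbf M$.*

*Proof.* (a) Take $z_r$ as in Lemma 3(a), and give source $r$ any $L_r$ of the roots of $t^d=z_r$. Relation (7) becomes $g(\boldsymbol\mu_{j+d})=f(\boldsymbol\mu_j)$. The vanishing of the first $J$ moments thus imposes at most $J(K-1)+d$ equations on $L$ coefficients. Take $J=\lceil(L-d)/(K-1)\rceil-1$ and use (1).

(b) Put $n=\lceil\sqrt{Ld}/2\rceil$, so that $\sqrt{Ld}/2\le n\le\sqrt{Ld}$. Greedily form $R_0$ disjoint groups of sources, each of total degree between $n$ and $n+d-1$, leaving total degree less than $n$. Then $L<(R_0+1)(n+d)$.

If $R_0\le K$, then $2L/K-d<3n+2d\le5\sqrt{Ld}$. A single term $\mathbf m_r/q_r$ with $d$ simple poles suffices. Assume from now on that $R_0>K$, and put $J=\lfloor2(R_0-2)/K\rfloor$.

*A nonsingular pattern.* For $\mathbf A\in\mathbb C^{K\times R_0}$, consider

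$$
F(\mathbf A,z,c)=\Big(\sum_ic_iz_i^j\mathbf a_i\Big)_{0\le j<J}=\mathbf 0,
$$

with distinct $z_i$ and nonzero $c_i$. By Lemma 3(c), a solution exists for generic $\mathbf A$. By Lemma 1, the image of $\partial F/\partial\mathbf A$ there lies in the image of $\partial F/\partial(z,c)$. The former derivative is surjective because $J\le R_0$, so the latter is too. Considering its left null vectors gives the following property.

(∗) If $\mathbf f$ is a vector polynomial of degree less than $J$, and $(z-z_i)^2$ divides $\mathbf a_i^{\mathrm T}\mathbf f$ for every $i$, then $\mathbf f=\mathbf 0$.

Both $F=\mathbf 0$ and (∗) are invariant under translation, so we may assume $z_i\ne0$.

*Substitution.* Give every source in group $i$ the mixing vector $\mathbf a_i$, and give the remaining sources arbitrary vectors. Call this matrix $\mathbf M_0$; it need not be admissible. Distribute the $n$ roots of $t^n=z_i$ over the sources of group $i$, with at most $L_r$ for source $r$. The function $\sum_ic_i\mathbf a_i/(t^n-z_i)$ has nonzero residues at these roots and is $O(t^{-n(J+1)})$. Its first $nJ$ moments therefore vanish.

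The derivative of these moments with respect to the poles and their scalar coefficients is surjective. Indeed, a left null vector corresponds to a polynomial $\mathbf f(t)$ of degree less than $nJ$ such that $(t^n-z_i)^2$ divides $\mathbf a_i^{\mathrm T}\mathbf f$ for all $i$. Write $\mathbf f(t)=\sum_{k=0}^{n-1}t^k\mathbf f_k(t^n)$. Each $\mathbf f_k$ satisfies the hypothesis of (∗), so $\mathbf f=\mathbf 0$.

*Passing to generic matrices.* By the implicit function theorem, the $nJ$ moment equations have a solution with distinct poles and nonzero coefficients for every $\mathbf M$ near $\mathbf M_0$. The matrices with such a solution form a constructible set, by Chevalley's theorem. This set has nonempty interior, so it contains all generic matrices. The decay order exceeds

$$
nJ\ge\frac{2Ln}{K(n+d)}-\frac{6n}{K}-n\ge\frac{2L}{K}-\frac{Ld}{n}-4n\ge\frac{2L}{K}-5\sqrt{Ld}.\qquad\square
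$$

### E. Proofs of the Main Results

*Proof of Theorem 2.* Theorem 4, Lemma 2 and Theorem 5 give the upper bounds for $N_{\rm tot}$, including the one for balanced star matrices. Lemma 3 and Theorem 6 give the lower bounds for $N_{\rm deg}$, including the one for Vandermonde matrices, for every $T$. Since $N_{\rm deg}\le N_{\rm tot}$, all bounds hold for both. □

*Proof of Theorem 3.* Lemmas 5 and 6 give the lower bounds. Theorems 4 and 5 give the generic upper bound. For the star matrix, let source 1 have degree $d$, and assign each further source to a group of currently smallest total degree. All groups are nonempty and have total degree at most $(L-d)/(K-1)+d$. Apply Lemma 2 and Theorem 4. □

## V. Connection With Khatri–Rao Products and Examples

### A. Vandermonde Factors With Arbitrary Generators

Let $\mathbf V$ be a $J\times R$ Vandermonde matrix, and let $\odot$ denote the columnwise Kronecker product. For generic generators and generic $\mathbf M$, the matrix $\mathbf V\odot\mathbf M$ has full column rank when $KJ\ge R$ [15]. Covering all generators takes about twice as many rows.

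**Corollary 1.** *Let $R>K\ge2$, and let $\mathbf M\in\mathbb C^{K\times R}$ be generic. Then $\mathbf V\odot\mathbf M$ has full column rank for every choice of distinct complex generators if and only if $KJ\ge2R-3$.*

*Proof.* Take all $L_r=1$. By (1), the rank condition is equivalent to $J\ge\nu(\mathbf M)$. Theorem 5 and Lemma 3(c) give $\nu(\mathbf M)=1+\lfloor(2R-4)/K\rfloor$. □

### B. Five Sources in Three Channels

For $K=3$, $R=5$ and $d=1$, a generic complex matrix needs exactly 9 samples. The ambiguity at 8 samples can be seen directly. Five general points of the projective plane lie on a conic, so after a change of basis and scaling, $\mathbf m_r=(1,p_r,p_r^2)^{\mathrm T}$. Choose five more poles and eight sample points, and expand

$$
\frac{\omega(t)\,(1,t,t^2)^{\mathrm T}}{\prod_{i=1}^{10}(t-p_i)}
$$

in partial fractions. On $T$, the sum of the first five fractions equals the negative of the remaining terms. In contrast, 8 samples always suffice for the star matrix

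$$
\begin{bmatrix}1&2&3&4&5\\0&1&1&0&0\\0&0&0&1&1\end{bmatrix}.
$$

### C. Sources of Degree Two

Table I lists exact thresholds from Theorem 2. Its first two rows have the dimensions of the underdetermined and fluorescence experiments in [2], after removal of redundant channels.

**Table I.** Samples needed for all regular mixtures, with $d=2$ and $\mathbb K=\mathbb C$.

| $K$ | $R$ | Best $\mathbf M$ | Generic $\mathbf M$ | Worst $\mathbf M$ | Bound $2L$ of [2] |
|---|---|---|---|---|---|
| 2 | 3 | 11 | 11 | 11 | 12 |
| 3 | 3 | 9 | 9 | 9 | 12 |
| 3 | 41 | 123 | 137 | 161 | 164 |
| 4 | 40 | 107 | 121 | 155 | 160 |
| 10 | 37 | 83 | 91 | 131 | 148 |

### D. Two Channels

For $K=2$ and equal degrees, (3) gives $N^*=2L-d+1$ for every admissible matrix. The bound $2L$ can then be improved by exactly $d-1$ samples. The hypothesis of [2, Theorem 4] is printed as $\lfloor(N+1)/2\rfloor\ge L$, which admits $N=2L-1$. The case $d=1$ shows that it must be read as $N\ge2L$, the number quoted in the text of [2].

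## VI. Conclusion

We have determined how many noise-free samples guarantee the separation of all rational sources of equal degree without common poles. With $K$ independent channels and many sources, the factor 2 of the Löwner bound drops to $1+2/K$ for generic complex mixing. It drops to $K/(K-1)$ for a star matrix, and no mixing matrix or fixed set of sample points does better.

The additive gap in (4) remains open, as does the validity of its lower bound for almost all real matrices. Sensitivity to noise has not been addressed.
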